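# Exact Orders of Entropy Numbers for Convex Combinations of Kernels

Claude

*Autonomous unpublished manuscript*

The capacity of a linear programming machine is measured by the entropy numbers of a convex hull of kernel functions. Smola, Elisseeff, Schölkopf and Williamson bounded these numbers from above by means of the spectrum of the kernel. We replace their bound by one that can be reversed.

The improvement has three parts. First, the new bound holds for every bounded kernel, with constants independent of the sample and of the number of outputs. Second, at every regular rate faster than $1/n$ it determines the entropy numbers of each individual kernel up to a constant factor, with no logarithmic loss. Third, it can be evaluated. For translation invariant kernels the signs of the eigenvalues do not affect such rates, and for product kernels we find the exact order in every dimension $p\ge2$.

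## 1 Introduction

Let $\mathrm{co}_\Lambda F$ be the class of expansions $\sum_z\alpha_zk(\cdot,z)$ with $\alpha_z\in\mathbb R^d$ and $\sum_z\|\alpha_z\|_1\le\Lambda$. Write $e_n$ for the smallest radius at which $2^n$ balls cover it. Suppose that $k$ is symmetric, with summable eigenvalues and uniformly bounded eigenfunctions. Theorem 21.11 of Smola et al. [2000] then gives, on a sample of size $m$,

$$e_{n+j}\big(\mathrm{co}_\Lambda F,\ell_\infty^m(\ell_1^d)\big)\le c(d)\,\Lambda\sqrt{\frac{\ln(1+dm/n)}{n}}\;e_j(A_d^2).\tag{1}$$

Here $A_d$ is a diagonal scaling operator built from the eigenvalues. The proof factors the class through a Hilbert space and applies Maurey's theorem to one factor.

We keep the factorization, but allow arbitrary scaling operators and measure both factors by Gaussian small ball probabilities. Our main result, Theorem 8, is a converse to the resulting bound.

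Let us recall the closest earlier work. Carl et al. [1999, 2014] estimate the entropy of a convex hull from that of the base class, and Steinwart [2003] uses the decay of coordinates in feature space. These estimates are sharp for the worst member of a family of sets. Takhanov [2022] gives spectral bounds for balls of reproducing kernel Hilbert spaces. For general operators, the sharp comparison of approximation and Hilbert numbers by Ullrich [2026] locates regularly decaying entropy numbers within a factor $n$.

For operators defined on a Hilbert space, Kuelbs and Li [1993] and Li and Linde [1999] showed that entropy and small ball probabilities determine each other. With the duality theorem of Artstein et al. [2004], this can be carried over to positive semidefinite kernels. The difficulty lies with indefinite kernels, which Smola et al. expressly admit and which come with no distinguished Hilbert space.

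Our method is related to the theory of Milman ellipsoids. It uses the K-convexity argument of Pisier [1989], and a position that optimizes a Gaussian functional, as in Bobkov [2011] and Paouris and Pathak [2026]. The functional is the randomly centred small ball probability studied by Dereich and Lifshits [2005].

Section 2 collects the tools. Section 3 states the theorem and applies it to particular kernels. The appendices explain the threshold $1/n$ and contain the proofs.

## 2 Tools from Gaussian Analysis

Throughout, $g$ is a standard Gaussian vector with law $\gamma$, and $\gamma_\Sigma$ is the centred Gaussian law with covariance $\Sigma$. For a closed symmetric convex set $D$ put

$$\phi(D)=-\ln\gamma(D),\qquad h_D(y)=\sup_{x\in D}\langle x,y\rangle .$$

We call $D$ a *body* if it is compact with nonempty interior. The Euclidean norm is $|\cdot|$, and $\|Y\|_2^2=\mathbb E|Y|^2$. The letters $c,C$ denote positive constants.

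**Definition 1 (Entropy numbers and Gaussian radii).** For an operator $S$ and real $n\ge0$, let $e_n(S)$ be the infimum of the radii for which at most $2^n$ balls cover the image of the unit ball. For a finite rank operator $U$ on a Hilbert space and $n>0$, let

$$t_n(U)=\inf\{t>0:\ \mathbb P(\|Ug\|\le t)\ge e^{-n}\}.$$

If $U$ has infinite rank, put $t_n(U)=\infty$.

We have $e_{n+j}(ST)\le e_n(S)e_j(T)$. Covering a segment shows that $\|S\|\le2^ne_n(S)$.

**Proposition 2 (Gaussian inequalities).** Let $D\subset\mathbb R^r$ be closed, symmetric and convex, with $\gamma(D)>0$.

1. $e^{-|y|^2/2}\gamma(D)\le\gamma(D+y)\le\gamma(D)$, and $\gamma_\Sigma(D)$ decreases as $\Sigma$ increases (Cameron–Martin formula; Anderson [1955]).
2. $\mathbb E\,\mathrm{dist}(g,D)^2\le2\phi(D)$ (the transport inequality of Talagrand [1996]).
3. $u\mapsto\phi(e^{uW}D)$ is convex for every symmetric matrix $W$ [Cordero-Erausquin et al., 2004].

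Split $g$ into its nearest point in $D$ and a remainder. Part 2 then gives, for every square integrable $Y=Y(g)$,

$$\mathbb E\langle Y,g\rangle\le\mathbb E\,h_D(Y)+\sqrt{2\phi(D)}\,\|Y\|_2.\tag{2}$$

**Proposition 3 (Artstein, Milman, Szarek).** There is an absolute constant $C$ such that $e_{Cn}(V)\le Ce_n(V^*)$ for every finite rank operator $V$ with values in a Hilbert space.

The next statement is the form of Pisier's K-convexity argument that we need.

**Proposition 4 (Linearization).** Let $D\subset\mathbb R^r$ be a body, let $Y=Y(g)\in\mathbb R^r$ be square integrable, and put $L=\mathbb E[Yg^T]$. For each integer $\ell\ge1$ there is $\tilde Y=Lg+Z$, with $Z$ orthogonal to all affine functions of $g$, such that

$$\mathbb E\,h_D(\tilde Y)\le2\ell\,\mathbb E\,h_D(Y),\qquad\|Z\|_2\le\ell\,2^{-\ell}\|Y\|_2 .$$

## 3 Convex Combinations of Kernels

### 3.1 Feature Spaces

Let $k$ be any bounded function on $\mathcal X\times\mathcal X$. For a sample $X=(x_1,\dots,x_m)$ define the evaluation operator

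$$S_X:\ell_1(\mathcal X,\ell_1^d)\to\ell_\infty^m(\ell_1^d),\qquad S_X\alpha=\Big(\sum_z\alpha_zk(x_i,z)\Big)_{i\le m}.$$

It has finite rank, and the entropy numbers of $\mathrm{co}_\Lambda F$ on $X$ are $\Lambda e_n(S_X)$. A choice of feature space is a factorization of $S_X$ through a Hilbert space.

**Proposition 5 (Three factors).** Let $S=UAV$, where $A$ acts between Hilbert spaces. Put $\tau_n(U)=\min\{\|U\|,t_n(U)/\sqrt n\}$. With an absolute constant $C$,

$$e_{Cn+j}(S)\le C\,\tau_n(U)\,e_j(A)\,\tau_n(V^*).$$

For $U$ with values in $\ell_\infty^m$, Šidák's inequality gives $t_n(U)\le C\|U\|\sqrt{\ln(1+m/n)}$. Thus (1) is the special case in which $U$ is estimated in this way and $V$ by its norm.

### 3.2 Scaling Operators

**Definition 6 (Gaussian numbers).** Let $S$ have rank $r<\infty$, and factor it as $S=UV$ through $\mathbb R^r$. Set

$$\omega_n(S)=\frac1n\inf_{A\in GL_r}t_n(UA)\;t_n\big((A^{-1}V)^*\big).$$

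This does not depend on the initial factorization. To find a good scaling operator we use a variant of $\phi$ whose gradient supplies test vectors for (2).

**Proposition 7 (Randomly centred balls).** For a body $D$ put $f(y)=-\ln\gamma(D+y)$ and

$$J(D)=\mathbb Ef(g),\quad Y=\nabla f(g),\quad L=\mathbb E[Yg^T],\quad G=2L-\mathbb E[YY^T].$$

Then $\phi(D)\le J(D)\le2\phi(D/2)$. The matrix $L$ is symmetric, and

$$0\le L\le I,\qquad L\le G\le2L,\qquad\|Y\|_2^2\le\operatorname{tr}G,\qquad\mathbb E\,h_D(Y)\le\operatorname{tr}G .$$

Moreover $A\mapsto J(AD)$ is continuously differentiable, and for symmetric $W$,

$$\frac d{du}J(e^{uW}D)\Big|_{u=0}=-\operatorname{tr}(GW).\tag{3}$$

### 3.3 Upper and Lower Bounds on Entropy Numbers

For $1<s_0\le s_1$ write $w(x)=\min\{x^{s_0},x^{s_1}\}$.

**Theorem 8 (Two-sided bounds for linear programming machines).** Let $S=S_X$ for any bounded kernel, any sample and any $d$. More generally, let $S$ be any finite rank operator between real normed spaces. For all $n\ge1$,

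$$e_{Cn}(S)\le C\,\omega_n(S),\tag{4}$$

$$\omega_n(S)\le C(s_0,s_1)\,\sup_{j\ge1}\,w(j/n)\,e_j(S).\tag{5}$$

The constant in (4) is absolute, and the one in (5) depends only on $s_0$ and $s_1$.

Call a positive function $(\rho_n)_{n\ge1}$ *regular* if $w(j/n)\rho_j\le C_0\rho_n$ for all $j,n\ge1$, for some $C_0$ and some $1<s_0\le s_1$. Every rate $n^{-s}\ln^b(2n)$ with $s>1$ and $b\in\mathbb R$ is regular.

**Corollary 9 (Exact orders).** Let $e_n$ and $\omega_n$ be the suprema of $e_n(S)$ and $\omega_n(S)$ over any family of finite rank operators, for instance over all samples. If $\rho$ is regular, then

$$\sup_{n\ge1}\frac{e_n}{\rho_n}\asymp\sup_{n\ge1}\frac{\omega_n}{\rho_n},$$

with constants depending only on $s_0,s_1,C_0$. Furthermore, $e_n\asymp\rho_n$ if and only if $\omega_n\asymp\rho_n$.

Hence every valid regular bound on the entropy numbers of a given kernel follows from (4), up to a constant factor.

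### 3.4 Applications to Particular Kernels

In this subsection $d=1$. The orders are the same for every fixed $d$, since the entropy numbers with $d$ outputs lie between $e_n$ and $d\,e_{n/d}$.

For a positive semidefinite kernel $H$, let $t_n(H)$ be the supremum, over finite $X\subset\mathcal X$, of the $e^{-n}$-quantile of $\max_{x\in X}|\xi(x)|$. Here $\xi$ is the centred Gaussian process with covariance $H$.

**Proposition 10 (Mercer and translation invariant kernels).** Suppose that one of the following holds.

1. $k$ is bounded and positive semidefinite, and $k^+=k$.
2. $k(x,z)=\sum_{\omega\in\mathbb Z^p}\lambda_\omega e^{2\pi i\langle\omega,x-z\rangle}$ is a real kernel on the torus with $\sum|\lambda_\omega|<\infty$, and $k^+$ has the coefficients $|\lambda_\omega|$.

Then (4), (5) and Corollary 9 hold with $e_n=e_n(\mathrm{co}_1F,L_\infty)$ and $\omega_n=t_n(k^+)^2/n$.

In the second case, therefore, changing the signs or phases of the eigenvalues does not change a regular rate. To compute that rate we need lower bounds for Gaussian radii. The following one uses the multiplicative chaos of Kahane [1985] as a test vector in (2).

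**Proposition 11 (A small ball estimate).** Let $H\ne0$ be a continuous, positive semidefinite, translation invariant kernel of finite rank on the torus, written $H(x-z)$. For every $\beta>0$,

$$t_n(H)\ge\frac{\beta H(0)}2\qquad\text{whenever}\qquad n<\frac{\beta^2H(0)^2}{8\int H\sinh(\beta^2H)\,dx}.$$

**Proposition 12 (Product kernels).** Let $p\ge2$ and $s>1$. In case 2 of Proposition 10, suppose that $|\lambda_\omega|\asymp\prod_{i\le p}(1+|\omega_i|)^{-s}$, with arbitrary signs or phases. Then

$$e_n(\mathrm{co}_\Lambda F,L_\infty)\asymp\Lambda\,\frac{t_n(k^+)^2}{n}\asymp\Lambda\,n^{-s}(\ln2n)^{s(p-1)+1}.$$

Let $\lambda_n^*$ be the $n$-th largest $|\lambda_\omega|$. For $\Lambda=1$ the exact order is $\lambda_n^*\ln n$. Every scaling operator admissible in (1) has $e_n(A^2)\ge c\sum_{j>n}\lambda_j^*$. For $m\ge n$, (1) therefore gives at best $\lambda_n^*\sqrt n$.

Upper estimates of the kind in Proposition 12 go back to Belinsky [1998] and Dunker et al. [1999]. Temlyakov [2017] found the exact order for the positive definite Bernoulli kernel when $p=2$.

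For $s=2$, the order of $t_n(k^+)$ answers the periodic form of the small ball problem for the Brownian sheet. Talagrand [1994] solved that problem for $p=2$, and Bilyk et al. [2008] and Dũng et al. [2018] list $p\ge3$ as open. We claim no priority for this Gaussian estimate over work more recent than those accounts. Our argument does not prove the deterministic small ball inequality.

## 4 Discussion

At regular rates, factoring a linear programming machine through a well chosen Hilbert space loses only a constant. The criterion for the choice is Gaussian, and it depends on the eigenfunctions as well as the eigenvalues. This is how it detects the additional logarithm in Proposition 12.

Some restriction on the rate is unavoidable for any quantity that, like $\omega_n$, treats an operator and its adjoint alike, because entropy duality fails in general [OpenAI, 2026]. For rates no faster than $1/n$, and for superpolynomial rates, Proposition 5 still contains (1), but we do not claim a matching lower bound. We have identified the optimal scaling only for the two families of Proposition 10.

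## 5 Appendix: A Remark on Slow Decay

Inequality (5) is false for $s_0=1$. Let $S=\mathrm{diag}(1,1/2,\dots,1/r)$ on $\ell_2^r$. This is the linear programming machine of the kernel $\langle x,Sz\rangle$ on the Euclidean unit ball. The usual volume estimate gives $e_j(S)\le C/j$, so the supremum in (5) is bounded independently of $r$ when $n=s_0=1$.

For $U$ with values in a Euclidean space, $\mathbb Ee^{-u|Ug|^2}\le(1+2u\|U\|_{HS}^2)^{-1/2}$. Markov's inequality with $u=100/\|U\|_{HS}^2$ gives $t_1(U)\ge\|U\|_{HS}/10$. Every factorization $S=UV$ has $\|U\|_{HS}\|V\|_{HS}\ge\operatorname{tr}S$. Hence $\omega_1(S)\ge(\ln r)/100$.

## 6 Appendix: Proofs

**Proof (Proposition 4).** By Bernstein's inequality, a polynomial $q$ of degree at most $\ell$ satisfies $|q'(0)|\le2\ell\max_{[-1/2,1/2]}|q|$. By Hahn–Banach there is a signed measure $\pi$ on $[-\frac12,\frac12]$, of total variation at most $2\ell$, with $\int q\,d\pi=q'(0)$ for all such $q$. With $g'$ an independent copy of $g$, put

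$$\tilde Y=\int\mathbb E_{g'}Y\big(ug+\sqrt{1-u^2}\,g'\big)\,d\pi(u).$$

The first bound holds because $h_D$ is a norm. The Hermite component of degree $i$ is multiplied by $\int u^id\pi$. This number is $1$ for $i=1$, vanishes for the other $i\le\ell$, and has modulus at most $\ell2^{-\ell}$ for $i>\ell$. ∎

**Proof (Proposition 5).** Let $t>t_n(U)$ and $D=\{y:\|Uy\|\le t\}$. In the Euclidean ball of radius $\sqrt{2n}$, choose a maximal family of points $y_i$ whose images under $U$ are more than $2t$ apart. The sets $y_i+D$ are disjoint, and each has measure at least $e^{-2n}$ by Proposition 2.1. So there are at most $e^{2n}\le2^{3n}$ points, and $e_{3n}(U)\le\sqrt2\,\tau_n(U)$.

The same estimate for $V^*$ and Proposition 3 give $e_{Cn}(V)\le C\tau_n(V^*)$. Now multiply the three entropy numbers. ∎

**Proof (Proposition 7).** Anderson's inequality gives $J(D)\ge\phi(D)$. If $a\in D/2$ is nearest to $y$, then $D+y\supset D/2+(y-a)$. Hence $f(y)\le\phi(D/2)+\frac12\mathrm{dist}(y,D/2)^2$, and Proposition 2.2 gives $J(D)\le2\phi(D/2)$.

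The function $f$ is even, and it is convex by Prékopa's theorem. Since

$$f(y)=\tfrac12|y|^2-\ln\int_De^{-\langle x,y\rangle}d\gamma(x),$$

it is smooth with $0\le\nabla^2f\le I$. Integration by parts gives $L=\mathbb E\nabla^2f(g)$, so $0\le L\le I$. As $Y$ is odd, the Gaussian Poincaré inequality gives

$$\mathbb E[YY^T]\le\mathbb E(\nabla^2f)^2\le L.$$

Thus $L\le G\le2L$ and $\|Y\|_2^2\le\operatorname{tr}G$.

Write $\gamma(AD+y)$ as an integral over $D$. The derivative of its logarithm in $A$ is continuous and locally bounded by $C(1+|y|)$. This justifies differentiation under the expectation. With $P_u(y)=\gamma_{\exp(-2uW)}(D+y)$ we have $J(e^{uW}D)=-\mathbb E\ln P_u(e^{-uW}g)$. At $u=0$ the heat equation gives $\partial_uP_u=-\operatorname{tr}(W\nabla^2P_0)$, and $\nabla^2P_0/P_0=\nabla f\nabla f^T-\nabla^2f$. The derivative in (3) is therefore

$$\operatorname{tr}\big(W(\mathbb E[YY^T]-L)\big)-\mathbb E\langle Y,Wg\rangle=-\operatorname{tr}(GW).$$

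Finally, $D+y\subset(1+u)D+y+ua$ for $a\in D$ and $u>0$. Differentiate at $u=0$ and maximize over $a$ to get

$$h_D(\nabla f(y))\le\partial_u\ln\gamma\big((1+u)D+y\big)\big|_{u=0}.$$

Take expectations and use (3) with $W=I$. ∎

**Proof (Theorem 8).** Inequality (4) follows by applying Proposition 5 to each factorization, with the identity in the middle. In the proof of (5), constants depend only on $s_0,s_1$. We may assume $\omega_n(S)>0$.

*Step 1: choice of scale and factorization.* Fix $S=U_0V_0$ through $\mathbb R^r$, where $r=\operatorname{rank}S$. Consider the bodies $D_0=\{y:\|U_0y\|\le1\}$ and $D_0'=\{y:\|V_0^*y\|\le1\}$, and set

$$\Gamma(t,A)=J(tA^{-1}D_0)+J(tA^TD_0'),\qquad\Gamma(t)=\min_{A\in GL_r}\Gamma(t,A).$$

If $\|A\|+\|A^{-1}\|\to\infty$, the width of one of the two bodies tends to zero. Since $J\ge\phi$, it follows that $\Gamma(t,A)\to\infty$, locally uniformly in $t$. So the minimum exists and is continuous in $t$. The upper bound on $J$ shows that $\Gamma(t)=O(\ln(1/t))$ at zero and that $\Gamma$ decays faster than every power at infinity.

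Put $t_*=\sqrt{n\omega_n(S)}$. Then $\Gamma(t_*)\ge n$, since otherwise both Gaussian radii of some factorization would be smaller than $t_*$. Let

$$b_0=\frac2{s_0-1},\qquad b_1=\frac2{s_1-1},\qquad v(x)=\min\{x^{b_0},x^{b_1}\}.$$

Choose $t$ to maximize $v(t/t_*)\Gamma(t)$. Then $v(t/t_*)\Gamma(t)\ge n$, and

$$\Gamma(ut)\le u^{-b_0}\Gamma(t)\quad(u\le1),\qquad\Gamma(ut)\le u^{-b_1}\Gamma(t)\quad(u\ge1).\tag{6}$$

Take $u_i\downarrow1$ and minimizers $A_i$ at the scales $u_it$. Along a subsequence they converge to a minimizer $A$ at $t$. We have

$$\Gamma(u_it,A_i)-\Gamma(t,A_i)\le\Gamma(u_it)-\Gamma(t)\le(u_i^{-b_1}-1)\Gamma(t).$$

Dividing by $\ln u_i$ and passing to the limit gives $t\,\partial_t\Gamma(t,A)\le-b_1\Gamma(t)$.

Put $U=U_0A/t$ and $V=A^{-1}V_0/t$, so that $S=t^2UV$. Let $D=\{y:\|Uy\|\le1\}$ and $D'=\{y:\|V^*y\|\le1\}$. Denote by $Y,L,G$ and $Y',L',G'$ the objects that Proposition 7 attaches to these bodies.

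Replacing $A$ by $Ae^{uW}$ replaces $(D,D')$ by $(e^{-uW}D,e^{uW}D')$. Minimality and (3) therefore force $G=G'$. With $\nu=\operatorname{tr}G$, (3) also gives $t\,\partial_t\Gamma(t,A)=-2\nu$. Hence

$$2\nu\ge b_1\Gamma(t)\ge\frac{b_1n}{v(t/t_*)}.\tag{7}$$

Let $\kappa=\operatorname{tr}(G^2)/\nu\le2$. Since both $L$ and $L'$ lie between $G/2$ and $G$,

$$\operatorname{tr}L^2\le\kappa\nu,\qquad\operatorname{tr}L'^2\le\kappa\nu,\qquad\operatorname{tr}(LL')\ge\kappa\nu/4.\tag{8}$$

*Step 2: $\kappa$ is bounded below.* Fix $\ell\ge1$ and put $u=1/(16\ell)$. The bodies competing in $\Gamma(ut)$ are $uB^{-1}D$ and $uB^TD'$ with $B\in GL_r$. Their Gaussian measures are $\gamma_\Sigma(uD)$ and $\gamma_{\Sigma^{-1}}(uD')$, where $\Sigma=BB^T$.

Let $P$ be the spectral projection of $\Sigma$ for $[1,\infty)$. Then $\Sigma\ge P$ and $\Sigma^{-1}\ge I-P$. One of $\operatorname{tr}(PG)$ and $\operatorname{tr}((I-P)G)$ is at least $\nu/2$. The two cases are symmetric, so assume the first, which gives $\operatorname{tr}(PL)\ge\nu/4$.

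Let $E=\{y:Py\in uD\}$. By Anderson's inequality, $J(uB^{-1}D)\ge\phi(E)$. Take $\tilde Y$ from Proposition 4 and apply (2) to $E$ and $P\tilde Y$. Since $h_E(P\tilde Y)\le u\,h_D(\tilde Y)$, we get

$$\frac\nu4\le2\ell u\nu+\sqrt{2\phi(E)\,\nu\,(\kappa+\ell^24^{-\ell})}.$$

The first term on the right equals $\nu/8$. As $B$ was arbitrary, (6) and (7) yield

$$\frac{\nu}{128(\kappa+\ell^24^{-\ell})}\le\Gamma(ut)\le(16\ell)^{b_0}\,\frac{2\nu}{b_1}.$$

Thus $\kappa\ge b_1(16\ell)^{-b_0}/256-\ell^24^{-\ell}$ for every $\ell$. A sufficiently large $\ell$ gives $\kappa\ge c$.

*Step 3: a lower bound on the entropy numbers.* Put $R=6\cdot8^4\kappa^{-2}$ and

$$Q=\{y:\ h_{D'}(y)\le R\nu,\ |y|\le R\sqrt\nu\}.$$

By Markov's inequality, $\mathbb P(Y'\notin Q)\le2/R$. Also $\mathbb E|Lg|^4\le3(\kappa\nu)^2$ by (8). Hölder's inequality gives

$$\mathbb E\big[|\langle Y',Lg\rangle|\,1_{Y'\notin Q}\big]\le\nu\sqrt\kappa\,(6/R)^{1/4}=\kappa\nu/8 .$$

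Since $0\in Q$ and $\mathbb E\langle Y',Lg\rangle=\operatorname{tr}(LL')\ge\kappa\nu/4$, it follows that

$$\mathbb E\sup_{y\in Q}\langle y,Lg\rangle\ge\kappa\nu/8.\tag{9}$$

Suppose that $e_j(S)<\epsilon$. The unit ball of $h_{D'}$ is the closure of the image of the unit ball under $V$. Hence $U(Q)$ is covered by $2^j$ balls of radius $R\nu\epsilon/t^2$. Put $\delta=2R\nu\epsilon/t^2$. There are then at most $2^j$ points $y_i\in Q$ such that every $y\in Q$ can be written as $y_i+a$ with $a\in\delta D$ and $|a|\le2R\sqrt\nu$.

Apply Proposition 4 to $Y$ again, with a new $\ell$. For each such $a$,

$$\langle a,Lg\rangle\le\delta\,h_D(\tilde Y)+2R\sqrt\nu\,|Z| .$$

Each $\langle y_i,Lg\rangle$ is a centred Gaussian with variance at most $R^2\nu$. So (9) implies

$$\kappa\nu/8\le R\sqrt{2\nu j}+2\ell\delta\nu+2R\ell2^{-\ell}\nu .$$

Take $j=\kappa^2\nu/(2048R^2)$, and the least $\ell$ with $2R\ell2^{-\ell}\le\kappa/32$. The first and third terms are then at most $\kappa\nu/32$ each, so $\delta\ge\kappa/(32\ell)$. By Step 2 we have shown that

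$$e_{c\nu}(S)\ge c\,t^2/\nu .$$

*Step 4: conclusion.* The function $w(y)/y$ is increasing, and it equals $x^{-2}$ at $y=1/v(x)$. By (7), for $j=c\nu$,

$$w(j/n)\,e_j(S)\ge c\,\frac{t^2}n\cdot\frac{w(\nu/n)}{\nu/n}\ge c\,\frac{t^2}n\Big(\frac{t_*}t\Big)^2=c\,\omega_n(S).$$

If $j<1$, replace it by $1$, using $e_j(S)\le\|S\|\le2e_1(S)$. ∎

**Proof (Corollary 9).** Inequalities (4) and (5) pass to suprema. Regularity gives $\rho_{Cn}\asymp\rho_n$, and $\|S\|\le2^Ce_C(S)$ covers the indices $n\le C$. This proves the first claim. It also shows that $e_n\asymp\rho_n$ implies $\omega_n\asymp\rho_n$.

Conversely let $\omega_n\asymp\rho_n$, so that $e_j\le C\rho_j$. Apply (5) with exponents $s_0'\in(1,s_0)$ and $s_1'>s_1$. The terms with $j/n\notin[1/R,R]$ are at most $CR^{-c}\rho_n$. For a large fixed $R$, some $j\in[n/R,Rn]$ must therefore have $e_j\ge c\rho_n$. Hence $e_{n/R}\ge c\rho_n$, and we replace $n$ by $Rn$. ∎

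**Proof (Proposition 10).** First let $k$ have finite rank, and let $S:\ell_1(\mathcal X)\to\ell_\infty(\mathcal X)$ be its operator. Write $k(x,z)=\langle\Phi(x),\sigma\Phi(z)\rangle$, where $\Phi$ is a feature map of $k^+$ that spans $\mathbb R^r$. In case 1, $\sigma=I$. In case 2, $\mathbb R^r$ is the space of real trigonometric polynomials with the frequencies of $k$, and $\sigma$ is the orthogonal multiplier $\lambda_\omega/|\lambda_\omega|$.

The two bodies of this factorization are $D=\{y:\sup_x|\langle y,\Phi(x)\rangle|\le1\}$ and $\sigma D$. Thus $n\omega_n(S)\le t_n(k^+)^2$. We show that equality holds.

Let $t^2>n\omega_n(S)$. Multiplying a scaling operator by a suitable scalar shows that

$$\mathcal C=\{\Sigma>0:\ \gamma_\Sigma(tD)\ge e^{-n},\ \gamma_{\Sigma^{-1}}(t\sigma D)\ge e^{-n}\}$$

is nonempty. The positive definite matrices form a Hadamard manifold with geodesics $u\mapsto Be^{uW}B^T$. By Proposition 2.3, the closed set $\mathcal C$ is geodesically convex. It therefore has a unique point $\Sigma$ nearest to $I$.

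In case 2, translations act orthogonally and preserve both $D$ and $\sigma D$. By uniqueness they commute with $\Sigma$. So does $\sigma$, which is an integral of translations. In both cases, then, $\gamma_\Sigma(tD)$ and $\gamma_{\Sigma^{-1}}(tD)$ are at least $e^{-n}$. Proposition 2.3 along $\Sigma^u$, $|u|\le1$, gives $\gamma(tD)\ge e^{-n}$, as required.

For general $k$ in case 1, take the family of its restrictions to finite sets $X\times X$. A finite packing of finite expansions is visible on one such set. Hence the supremum of their entropy numbers is within a factor $2$ of $e_n(\mathrm{co}_1F,L_\infty)$.

In case 2, take the family of Fejér means $k_N$. They converge uniformly to $k$ and arise from it by a contraction of $L_\infty$. So their entropy numbers have supremum $e_n(\mathrm{co}_1F,L_\infty)$. Anderson's inequality gives $t_n(k_N^+)\le t_n(k^+)$. Convergence in law on finite sets then gives $\sup_Nt_n(k_N^+)=t_n(k^+)$. ∎

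**Proof (Proposition 11).** Write $\xi(x)=\langle g,\Phi(x)\rangle$, define $D$ as in the previous proof, and put

$$Y=e^{-\beta^2H(0)/2}\int\sinh(\beta\xi(x))\,\Phi(x)\,dx .$$

The Gaussian moment generating function and the inequality $|\sinh|\le\cosh$ give

$$\mathbb E\langle Y,g\rangle=\beta H(0),\qquad\mathbb E\,h_D(Y)\le1,\qquad\|Y\|_2^2=\int H\sinh(\beta^2H)\,dx .$$

Apply (2) to $tD$ with $t=\beta H(0)/2$. It yields $\phi(tD)\ge\beta^2H(0)^2/(8\|Y\|_2^2)$. ∎

**Proof (Proposition 12).** Constants may depend on $p$, $s$ and the constants in the hypothesis. For an integer $\ell\ge1$ put $N=2^\ell\ell^{p-1}$. By Proposition 10 and the monotonicity of $t_n$, it suffices to prove that the process is bounded and that

$$t_{CN}(k^+)^2\le CN\ell\,2^{-\ell s},\qquad t_{cN}(k^+)^2\ge cN\ell\,2^{-\ell s}.\tag{10}$$

*Upper bound.* Let layer $i\ge0$ consist of the frequencies with $2^i\le\prod_j(1+|\omega_j|)<2^{i+1}$. It has at most $C2^i(1+i)^{p-1}$ elements. Replace $|\lambda_\omega|$ by $\min\{|\lambda_\omega|,2^{-\ell s}\}$.

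For $a'\le a$, the density of $N(0,a)$ is at least $\sqrt{a'/a}$ times that of $N(0,a')$. The product of these factors over all modified coefficients is at least $e^{-CN}$. So every event has probability at least $e^{-CN}$ times its probability for the modified process.

Layer $i$ of the modified process has degree at most $2^{i+1}$ in each variable. Its supremum is therefore controlled by its values on a grid of $C2^{ip}$ points, and has expectation at most

$$C\big(2^i(1+i)^p\,2^{-s\max(i,\ell)}\big)^{1/2}.$$

As $s>1$, the sum over $i$ is at most $C(N\ell2^{-\ell s})^{1/2}$. This gives boundedness, and Markov's inequality gives the first half of (10).

*Lower bound.* Fix a smooth even function $\chi$ with values in $[0,1]$, supported in $\frac12<|u|<2$, with $\chi(1)=1$. For $j\ge0$ let $W_j(x)=\sum_{\omega\in\mathbb Z}\chi(\omega/2^j)e^{2\pi i\omega x}$. Then $W_j(0)\asymp2^j$, and Poisson summation gives $|W_j(x)|\le C2^j(1+2^j|x|)^{-2}$ for $|x|\le\frac12$.

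For multi-indices, write $|b|$ for the sum of the entries and $b_+$ for the entrywise positive part. Put

$$H(x)=\sum_{b\in\mathbb N_0^p,\ |b|=\ell}\ \prod_{i\le p}W_{b_i}(x_i).$$

We have $H(0)\asymp N$ and $|\lambda_\omega|\ge c\,2^{-\ell s}\hat H(\omega)\ge0$. By Anderson's inequality, $t_n(k^+)^2\ge c\,2^{-\ell s}t_n(H)^2$. We claim that for a small constant $\eta>0$,

$$\int H^2\exp(\eta\ell|H|/N)\,dx\le CN.\tag{11}$$

Granting this, use Proposition 11 with $\beta^2=\eta\ell/N$, together with $|\sinh y|\le|y|e^{|y|}$. It gives $t_{cN}(H)^2\ge cN\ell$, which is the second half of (10).

To prove (11), divide the torus into the cells $2^{-a_i-1}<|x_i|\le2^{-a_i}$, where $a\in\mathbb N^p$. The cell $a$ has measure $2^{-|a|}$, and on it

$$|H|\le C2^\ell q(a),\qquad q(a)=\sum_{|b|=\ell}4^{-|(b-a)_+|}.$$

Let $u=\max\{|a|-\ell,0\}$. If $|b|=\ell$ and $|(b-a)_+|=v$, then $\|b-a\|_1\le u+2v$. There are at most $C(1+u+v)^{p-1}$ such $b$, and at most $C\ell^{p-1}$ indices $b$ altogether. Hence

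$$q(a)\le C\min\{1+u,\ell\}^{p-1}.$$

Because $p\ge2$, this gives $\ell|H|/N\le C(1+u)$ on the cell. For small $\eta$ it follows that $q(a)\exp(\eta\ell|H|/N)\le C2^{u/2}$.

For every $b$ with $|b|=\ell$ we have $|a|=\ell+|(a-b)_+|-|(b-a)_+|$ and $u\le|(a-b)_+|$. The integral in (11) is therefore at most

$$C4^\ell\sum_a2^{-|a|}2^{u/2}q(a)\le C2^\ell\sum_{|b|=\ell}\sum_a2^{-|(a-b)_+|/2}\,2^{-|(b-a)_+|}\le C2^\ell\ell^{p-1}.\qquad∎$$
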